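\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}}
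\newcommand{\mT}{\mathbf{T}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Semi-Infinite Ridge Regression with a Nearly Optimal Number of Function Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-infinite linear regression is least squares with a quasimatrix, whose $n$ columns are elements of a Hilbert space. Its cost is measured in function operations (FUNOPs): sums, scalar multiples, inner products and point evaluations. Direct methods spend order $n^{2}$ FUNOPs, and Krylov methods spend order $n$ per iteration. We show that for real problems in exact arithmetic, with ridge parameter $\lambda>0$ and singular values $\sigma_{1}\ge\dots\ge\sigma_{n}$, the cost is governed by
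\[
\Phi=\sum_{i=1}^{n}\min\left\{ i,\;1+\sigma_{i}/\sqrt{\lambda}\right\} .
\]
We give a randomized algorithm that needs no information about the singular values, and reaches relative error $\epsilon\le1/2$ in the energy norm with $O(\Phi\log^{8}(2n)\log(1/\epsilon))$ expected FUNOPs. Conversely, fix any nonzero sequence $(\sigma_{i})$. A randomized algorithm that solves every overdetermined problem over $L_{2}[-1,1]$ with singular values at most $\sigma_{i}$, to error $1/2$ with probability $2/3$, needs $\Omega(\Phi)$ FUNOPs in the worst case. In particular, the worst-case cost of overdetermined problems of statistical dimension at most $s$ is $n+s^{2}$ up to logarithmic factors, whatever their condition number.
\end{abstract}

\section{Introduction}

Let $\mA$ be a quasimatrix with $n$ columns in a Hilbert space $\Hs$, let $\vb\in\Hs$, and let $\lambda>0$. We wish to compute
\begin{equation}
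\vx^{\star}=\arg\min_{\vx\in\R^{n}}\|\mA\vx-\vb\|_{\Hs}^{2}+\lambda\|\vx\|_{2}^{2}.\label{eq:silr}
\end{equation}
Fink Shustin and Avron \cite{FSA} call this problem and its underdetermined counterpart \emph{semi-infinite linear regression} (SILR). They propose to compare algorithms for it by counting operations on functions (FUNOPs). Their direct methods use $\Theta(n^{2})$ FUNOPs, and their version of LSMR uses $\Theta(n)$ FUNOPs in each iteration. Their version of SVRG uses only $O(n\log(1/\epsilon))$ FUNOPs, but it also evaluates rows of $\mA$, and the number of these evaluations grows with a pointwise bound on the rows. They suggest sketching as a direction for further work, and name the generation of suitable random quasimatrices as the obstacle.

This leaves open how many FUNOPs the problem requires. We answer this question up to logarithmic factors, in the worst case over all quasimatrices whose singular values obey any prescribed bounds. For real problems in exact arithmetic the answer is
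\begin{equation}
\Phi_{\lambda}(\sigma)=\sum_{i=1}^{n}\min\left\{ i,\;1+\frac{\sigma_{i}}{\sqrt{\lambda}}\right\} .\label{eq:phi}
\end{equation}
The formula has a simple reading. Eliminating the $i$-th singular direction directly costs one row of a triangular factor, that is, $i$ operations. Treating it iteratively means revisiting it about $1+\sigma_{i}/\sqrt{\lambda}$ times. One can pay the smaller of the two prices for each direction separately, without knowing the singular vectors, and one cannot pay much less. The saving over the usual bounds for both direct and Krylov methods can be of order $\sqrt{n}$, up to logarithms.

Our algorithm sketches the \emph{finite} dimension. The only random quasimatrices it needs are sparse signed sums of the columns of $\mA$. A sketch with few columns is cheap to apply, but it is accurate only after heavy regularization. We therefore use a chain of sketches in which the size halves and the regularization quadruples from one level to the next.

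Multilevel sketched preconditioners are due to Derezi\'nski, Musco and Yang \cite{DMY}. The closest earlier work is by Derezi\'nski and Sidford \cite{DS}, who use such chains for dense matrices and obtain running times in terms of power means of the trailing singular values. If each level of a chain is solved to constant accuracy, then each level loses a constant factor. For Eq.~(\ref{eq:phi}) all levels may be equally expensive, so these losses would compound to more than a polylogarithm. We avoid them by making exactly two recursive calls per level and letting the condition number grow \emph{additively}. The quadratic step that does this is classical \cite{AV,PS}. A deflation step, in the spirit of \cite{Nic}, then removes all dependence on $\sigma_{1}$ beyond that in Eq.~(\ref{eq:phi}).

We then prove the matching lower bound. Lower bounds for matrix-vector products are well developed \cite{BHSW,DEM}, but they do not carry over to FUNOPs at the rate of $n$ FUNOPs per product. For example, $k$ outlying singular values can force $\Omega(k)$ products \cite{DEM}, while we need only about $n+k^{2}$ FUNOPs. Inner products are vector-matrix-vector queries \cite{RWZ} to the Gram matrix, and for such queries an $\Omega(n^{2})$ bound for linear systems is known over finite fields \cite{CHL}. Over the reals, Dorn et al.\ \cite{Dorn} recently proved tight bounds, in terms of dimension, smoothness and accuracy, for minimizing convex quadratics from exact values. That setting corresponds to equal $\sigma_{i}$, and we claim no novelty for this special case.

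Our bound covers every sequence $(\sigma_{i})$, with no logarithmic loss, and it allows point evaluations and auxiliary functions. As in \cite{BHSW}, it exploits the smallest eigenvalues of a nearly singular random matrix. The main tool is an identity that counts the dimensions an adaptive algorithm has not measured.

\section{\label{sec:model}Quasimatrices and Function Operations}

\paragraph{Notation.}

All spaces are real. A tall quasimatrix $\mA=[\va_{1}\;\cdots\;\va_{n}]$ over $\Hs$ is identified with the map $\vx\mapsto\sum_{i}x_{i}\va_{i}$. Its adjoint is $\mA^{*}$. We write
\[
\mK=\mA^{*}\mA\in\R^{n\times n},\qquad\cC=\mA\mA^{*}:\Hs\to\Hs.
\]
The singular values $\sigma_{1}(\mA)\ge\dots\ge\sigma_{n}(\mA)$ are the square roots of the eigenvalues of $\mK$, and $\Phi_{\lambda}(\mA)$ is the value of Eq.~(\ref{eq:phi}) at them. Thus $n\le\Phi_{\lambda}(\mA)\le n(n+1)/2$. The statistical dimension is
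\[
s_{\mu}(\mA)=\sum_{i=1}^{n}\frac{\sigma_{i}(\mA)^{2}}{\sigma_{i}(\mA)^{2}+\mu}.
\]
A scalar added to an operator stands for that multiple of the identity. For a positive definite matrix or operator $\mM$ we put $\|\vx\|_{\mM}^{2}=(\vx,\mM\vx)$. For matrices, $\langle\mY,\mZ\rangle=\Tr(\mY^{\T}\mZ)$, and $\|\cdot\|_{*}$ is the nuclear norm. Throughout, $L=\log_{2}(2n)$.

\subsection{The Model of Computation}

We use the chebfun model of \cite{FSA}. Functions are opaque objects. One FUNOP multiplies a function by a scalar, adds or subtracts two functions, returns the inner product of two functions, or returns the value of a function at a point. Arithmetic on numbers is exact and is counted separately, in FLOPs. If $\mA$ has $m$ columns, then $\mA\vx$ and $\mA^{*}\vu$ each cost $O(m)$ FUNOPs.

Our algorithm uses no point evaluations, so it works over any Hilbert space. For the lower bound we take $\Hs=L_{2}[-1,1]$ and piecewise polynomial inputs. There we also let the algorithm create, free of charge, any piecewise polynomial with finitely many pieces, for example a column of a random sketching quasimatrix. Formally, an algorithm is a sequence of measurable rules that choose the next operation, or the output, from a random seed and the numbers seen so far.

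\section{\label{sec:results}Problem Statement, Main Results and Examples}

Both versions of SILR amount to a linear system
\begin{equation}
\mN\vx^{\star}=\vc,\qquad\mN=\mK+\lambda\mI_{n}.\label{eq:normal}
\end{equation}
In the \emph{overdetermined} version, Eq.~(\ref{eq:silr}), the input is $(\mA,\vb)$ and $\vc=\mA^{*}\vb$. In the \emph{underdetermined} version the vector $\vc\in\R^{n}$ is given, and we minimize $\|\mA^{*}\vu-\vc\|_{2}^{2}+\lambda\|\vu\|_{\Hs}^{2}$ over $\vu\in\Hs$. The minimizer is $\mA\vx^{\star}$, and we ask for its coefficients.

\begin{defn}
A vector $\vx\in\R^{n}$ is an \emph{$\epsilon$-solution} if $\|\vx-\vx^{\star}\|_{\mN}\le\epsilon\|\vx^{\star}\|_{\mN}$.
\end{defn}

In the overdetermined case this says that the suboptimality of $\vx$ is at most $\epsilon^{2}$ times that of $0$. In the underdetermined case it says the same of the dual objective. These are the measures of progress used for SVRG in \cite{FSA}.

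\begin{thm}
\label{thm:upper}Let $\mA$ be a quasimatrix with $n$ columns over a real Hilbert space, let $\lambda>0$ and let $0<\epsilon\le1/2$. For either version of SILR, Algorithm~\ref{alg:main} always returns an $\epsilon$-solution. Its expected number of FUNOPs is
\[
O\left(\Phi_{\lambda}(\mA)\,L^{6}\,\big(L^{2}+\log(1/\epsilon)\big)\right).
\]
Its expected number of FLOPs is $O(\Phi_{\lambda}(\mA)^{3/2}L^{O(1)}\log(1/\epsilon))$. It is given no information about the singular values of $\mA$.
\end{thm}

\begin{thm}
\label{thm:lower}Let $\lambda>0$ and $\sigma_{1}\ge\dots\ge\sigma_{n}\ge0$, with $\sigma_{1}>0$. Consider the piecewise polynomial inputs over $L_{2}[-1,1]$ that satisfy $\sigma_{i}(\mA)\le\sigma_{i}$ for all $i$. Suppose that a randomized algorithm, which may depend on $\sigma$ and $\lambda$, returns a $1/2$-solution with probability at least $2/3$ on each of them. Suppose also that on these inputs it performs at most $\bar{q}<\infty$ FUNOPs, of which at most $q$ are inner products. Then:
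\begin{enumerate}
\item For either version of SILR, $q\ge2^{-50}\Phi_{\lambda}(\sigma)-2n$.
\item For the overdetermined version, $\bar{q}\ge2^{-54}\Phi_{\lambda}(\sigma)$.
\end{enumerate}
\end{thm}

The function $\Phi_{\lambda}$ is nondecreasing in each $\sigma_{i}$. Stopping Algorithm~\ref{alg:main} at three times the bound on its expected cost therefore gives an algorithm of the kind considered in Theorem~\ref{thm:lower}. So for $n^{-O(1)}\le\epsilon\le1/2$, the FUNOP complexity of overdetermined SILR on each of these classes is $\Phi_{\lambda}(\sigma)$ up to a factor $O(L^{8})$. The lower bound concerns the worst case in a class. An individual quasimatrix, for instance one with clustered singular values, can be easier.

\subsection{Comparison with Other Methods}

For every $k$, conjugate gradients on Eq.~(\ref{eq:normal}) needs $O(k+(1+\sigma_{k+1}/\sqrt{\lambda})\log(1/\epsilon))$ iterations \cite{AL}, each of which costs $\Theta(n)$ FUNOPs. Accelerated coordinate descent \cite{AQRY} needs $O((n+\sum_{i}\|\va_{i}\|_{\Hs}/\sqrt{\lambda})\log(1/\epsilon))$ steps, each of which costs $O(1)$ FUNOPs. Up to a constant, $\Phi_{\lambda}(\mA)$ exceeds neither bound; for the second one, use $\sum_{i}\sigma_{i}(\mA)\le\sum_{i}\|\va_{i}\|_{\Hs}$. Table~\ref{tab:examples} shows that it can be polynomially smaller than both.

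\begin{table}[t]
\caption{\label{tab:examples}Bounds on the number of FUNOPs, without logarithmic factors. The coordinate descent bounds are for columns of equal norm.}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\sigma_{i}/\sqrt{\lambda}$ & Direct & Krylov & Coordinate & This paper\\
\hline\hline
$\kappa$, where $1\le\kappa\le n$ & $n^{2}$ & $n\kappa$ & $n\kappa$ & $n\kappa$\\
\hline
$n/i$ & $n^{2}$ & $n^{3/2}$ & $n^{3/2}$ & $n$\\
\hline
$(n/i)^{2}$ & $n^{2}$ & $n^{5/3}$ & $n^{5/2}$ & $n^{4/3}$\\
\hline
at most $1$ for $i>\sqrt{n}$ & $n^{2}$ & $n^{3/2}$ & unbounded & $n$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:lower} does not conflict with the SVRG bound of \cite{FSA}. The number of row evaluations made by SVRG is not bounded in terms of $\sigma$ and $\lambda$.

\subsection{Problems of Small Statistical Dimension}

\begin{cor}
\label{cor:sd}Let $\lambda>0$ and let $1\le s\le n$ be an integer. If $s_{\lambda}(\mA)\le s$, then an $\epsilon$-solution can be found with $O((n+s^{2})L^{8}\log(1/\epsilon))$ expected FUNOPs. In the setting of Theorem~\ref{thm:lower}, solving all overdetermined problems with $s_{\lambda}(\mA)\le s$ requires $\Omega(n+s^{2})$ FUNOPs.
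\end{cor}

\begin{proof}
If $s_{\lambda}(\mA)\le s$, then $\sigma_{i}(\mA)<\sqrt{\lambda}$ for $i>2s$. Hence $\Phi_{\lambda}(\mA)\le s(2s+1)+2n$. For the lower bound take $\sigma_{i}=s\sqrt{\lambda}$ for $i\le s$, and $\sigma_{i}=0$ otherwise. Every quasimatrix in this class has rank at most $s$, and $\Phi_{\lambda}(\sigma)=n+s(s-1)/2\ge(n+s^{2})/2$.
\end{proof}

By contrast, kernel ridge regression from individual entries of $\mK$ needs order $ns$ entries, for a slightly different measure of error \cite{FWY}. The gain comes from adding functions before taking inner products.

\section{\label{sec:upper}A Multilevel Iterative Method}

In this section we prove Theorem~\ref{thm:upper}. We may assume that $n\ge4$, since smaller problems are solved directly. The algorithm tries budgets $F$ with $n\le F\le n^{2}$. A trial costs about $F$ FUNOPs, and it is likely to succeed if $F\ge\Phi_{\lambda}(\mA)$.

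\subsection{Sketching the Finite Dimension}

A \emph{sparse sign matrix} with parameters $(m,\zeta)$, where $1\le\zeta\le m$, is a matrix $\mS\in\R^{n\times m}$ with independent entries. Each entry takes each of the values $\pm\zeta^{-1/2}$ with probability $\zeta/(2m)$, and is zero otherwise. Forming $\mA\mS$ takes $O(n\zeta+m)$ expected FUNOPs.

Results like the next lemma are standard \cite{NN,CNW}, and we include a short proof. It uses the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp}. Let $\mZ_{k}$ be independent centered $d_{1}\times d_{2}$ matrices with $\|\mZ_{k}\|\le\beta$, and suppose that $\sum_{k}\E\mZ_{k}\mZ_{k}^{\T}$ and $\sum_{k}\E\mZ_{k}^{\T}\mZ_{k}$ have norm at most $v$. Then
\begin{equation}
\Pr\Big(\big\|{\textstyle\sum_{k}}\mZ_{k}\big\|\ge t\Big)\le(d_{1}+d_{2})\exp\left(-\frac{t^{2}/2}{v+\beta t/3}\right).\label{eq:bernstein}
\end{equation}

\begin{lem}
\label{lem:sketch}Let $\mu>0$ and $0<\delta<1$. Suppose that
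\[
\ell\ge\log(4mn^{2}/\delta),\qquad40\ell^{3}\delta^{-2}\le\zeta\le m,\qquad m\ge40\ell^{2}\delta^{-2}s_{\mu}(\mA).
\]
Then, with probability at least $1-\delta/n$, a sparse sign matrix with parameters $(m,\zeta)$ satisfies
\[
(1-\delta)(\cC+\mu)\preceq\mA\mS\mS^{\T}\mA^{*}+\mu\preceq(1+\delta)(\cC+\mu).
\]
\end{lem}

\begin{proof}
Let $\mY=(\cC+\mu)^{-1/2}\mA$. Its range has dimension at most $n$, so we may treat it as an $n\times n$ matrix. We have $\|\mY\|\le1$ and $\|\mY\|_{F}^{2}=s_{\mu}(\mA)$. The columns $\vv_{1},\dots,\vv_{m}$ of $\mY\mS$ are independent, and $\E\vv_{k}\vv_{k}^{\T}=\mY\mY^{\T}/m$. We must show that $\|\sum_{k}\vv_{k}\vv_{k}^{\T}-\mY\mY^{\T}\|\le\delta$.

Put $t^{2}=\delta^{2}/(10\ell)$. Apply Eq.~(\ref{eq:bernstein}) to $\vv_{k}=\sum_{i}S_{ik}\mY\ve_{i}$, with $\beta=\zeta^{-1/2}$ and $v=s_{\mu}(\mA)/m$. The assumptions give $v\le t^{2}/(4\ell)$ and $\beta t/3\le t^{2}/(4\ell)$. Hence $\Pr(\|\vv_{k}\|_{2}>t)\le2ne^{-\ell}$.

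Let $\tilde{\vv}_{k}=\vv_{k}$ if $\|\vv_{k}\|_{2}\le t$, and $\tilde{\vv}_{k}=0$ otherwise. Since $\|\vv_{k}\|_{2}^{2}\le n$ always,
\[
\Big\|\sum_{k}\E\tilde{\vv}_{k}\tilde{\vv}_{k}^{\T}-\mY\mY^{\T}\Big\|\le2mn^{2}e^{-\ell}\le\delta/2.
\]
The matrices $\tilde{\vv}_{k}\tilde{\vv}_{k}^{\T}-\E\tilde{\vv}_{k}\tilde{\vv}_{k}^{\T}$ satisfy the conditions of Eq.~(\ref{eq:bernstein}) with $\beta=v=t^{2}$. Their sum therefore has norm above $\delta/2$ with probability at most $2ne^{-\delta^{2}/(10t^{2})}=2ne^{-\ell}$. The total probability of failure is at most $2n(m+1)e^{-\ell}\le\delta/n$.
\end{proof}

The quantity $\Phi_{\lambda}$ enters the algorithm only through the following bound.

\begin{lem}
\label{lem:sd}If $F\ge\Phi_{\lambda}(\mA)$ and $j\ge0$ is an integer with $4^{j}\le F$, then $s_{4^{j}\lambda}(\mA)\le2F/2^{j}$.
\end{lem}

\begin{proof}
The $i$-th term of $s_{4^{j}\lambda}(\mA)$ is at most $2^{-j}\min\{2^{j},\sigma_{i}(\mA)/\sqrt{\lambda}\}$. The terms with $i\le2^{j}$ add up to at most $2^{j}\le F/2^{j}$. The others add up to at most $2^{-j}\Phi_{\lambda}(\mA)$.
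\end{proof}

For a budget $F$ we now set
\begin{gather*}
R=\lfloor\log_{4}F\rfloor,\qquad\mu_{j}=4^{j}\lambda,\qquad\delta=\frac{1}{8L},\qquad\ell=C_{0}L,\\
\zeta=40\ell^{3}\delta^{-2},\qquad m_{j}=\left\lceil \zeta+80\ell^{2}\delta^{-2}F/2^{j}\right\rceil .
\end{gather*}
Here $1\le R\le L-1$. We have $\log(4m_{j}n^{2}/\delta)=O(L+\log C_{0})$, so we can fix an absolute constant $C_{0}\ge1$ for which this is at most $\ell$. For $j\le R$ we have $F/2^{j}\ge\sqrt{n}\ge L/2$, and therefore
\begin{equation}
\zeta=O(L^{5}),\qquad m_{j}=O(L^{4}F/2^{j}).\label{eq:sizes}
\end{equation}
Let $\mA_{0}=\mA$. For $1\le j\le R$ let $\mA_{j}=\mA\mS_{j}$, where $\mS_{j}$ is a sparse sign matrix with parameters $(m_{j},\zeta)$. We call the trial \emph{good} if
\begin{equation}
(1-\delta)(\cC+\mu_{j})\preceq\mA_{j}\mA_{j}^{*}+\mu_{j}\preceq(1+\delta)(\cC+\mu_{j}),\qquad0\le j\le R.\label{eq:good}
\end{equation}
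By Lemmas~\ref{lem:sketch} and \ref{lem:sd}, a trial with $F\ge\Phi_{\lambda}(\mA)$ is good with probability at least $1-R\delta/n\ge31/32$.

\subsection{The Recursive Preconditioner}

Let $\rho=(1+\delta)/(1-\delta)$, and define operators on $\Hs$ by
\[
\cM_{j}=\rho^{j}(\mA_{j}\mA_{j}^{*}+\mu_{j}),\qquad0\le j\le R.
\]
Thus $\cM_{0}=\cC+\lambda$. Since $\cC+\mu_{j}\preceq\cC+\mu_{j+1}\preceq4(\cC+\mu_{j})$, in a good trial we have
\begin{equation}
\cM_{j}\preceq\cM_{j+1}\preceq4\rho^{2}\cM_{j}.\label{eq:chain}
\end{equation}
Starting from $\alpha_{R}=1$ and $\cB_{R}=\cM_{R}^{-1}$, define for $j=R-1,\dots,0$
\begin{gather*}
t_{j}=\frac{\alpha_{j+1}}{4\rho^{2}},\qquad\alpha_{j}=\frac{4t_{j}}{(1+t_{j})^{2}},\\
\cB_{j}=\frac{4}{(1+t_{j})^{2}}\Big((1+t_{j})\cB_{j+1}-\cB_{j+1}\cM_{j}\cB_{j+1}\Big).
\end{gather*}
Algorithm~\ref{alg:apply} applies $\cB_{j}$ to a function. At level $R$ it uses the Woodbury formula and the stored Gram matrix $\mA_{R}^{*}\mA_{R}$.

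\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} a level $j$ and a function $\vg\in\Hs$
\IF{$j=R$}
\RETURN $\rho^{-R}\mu_{R}^{-1}\big(\vg-\mA_{R}(\mA_{R}^{*}\mA_{R}+\mu_{R})^{-1}\mA_{R}^{*}\vg\big)$
\ENDIF
\STATE $\vu\gets\textsc{Apply}(j+1,\vg)$
\STATE $\vv\gets\textsc{Apply}(j+1,\cM_{j}\vu)$
\RETURN $4\big((1+t_{j})\vu-\vv\big)/(1+t_{j})^{2}$
\end{algorithmic}
\caption{\label{alg:apply}$\textsc{Apply}(j,\vg)$, which computes $\cB_{j}\vg$.}
\end{algorithm}

\begin{lem}
\label{lem:precond}In a good trial, $(2L)^{-1}\cM_{0}^{-1}\preceq\cB_{0}\preceq\cM_{0}^{-1}$. In any trial, one application of $\cB_{0}$ costs $O(L^{5}F)$ FUNOPs.
\end{lem}

\begin{proof}
We show by downward induction that $\cB_{j}$ is self-adjoint and $\alpha_{j}\cM_{j}^{-1}\preceq\cB_{j}\preceq\cM_{j}^{-1}$. This is clear for $j=R$. If it holds for $j+1$, then Eq.~(\ref{eq:chain}) gives $t_{j}\cM_{j}^{-1}\preceq\cB_{j+1}\preceq\cM_{j}^{-1}$. So $\mathcal{X}=\cM_{j}^{1/2}\cB_{j+1}\cM_{j}^{1/2}$ has its spectrum in $[t_{j},1]$. Moreover,
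\[
\cM_{j}^{1/2}\cB_{j}\cM_{j}^{1/2}=\frac{4\mathcal{X}(1+t_{j}-\mathcal{X})}{(1+t_{j})^{2}}.
\]
The parabola $4x(1+t_{j}-x)/(1+t_{j})^{2}$ has maximum $1$, and it equals $\alpha_{j}$ at $x=t_{j}$ and at $x=1$. This completes the induction.

Since $0<t_{j}\le1/4$,
\[
\frac{1}{\alpha_{j}}=\frac{1}{4t_{j}}+\frac{1}{2}+\frac{t_{j}}{4}\le\frac{\rho^{2}}{\alpha_{j+1}}+1.
\]
Hence $1/\alpha_{0}\le(R+1)\rho^{2R}$. We have $\log\rho\le2\delta/(1-\delta)\le2/(7L)$, so $\rho^{2R}\le e^{4/7}<2$. Thus $1/\alpha_{0}\le2L$.

Level $j$ is entered $2^{j}$ times. Apart from its recursive calls, a visit costs $O(m_{j})$ FUNOPs if $j\ge1$, and $O(n)$ FUNOPs if $j=0$. By Eq.~(\ref{eq:sizes}), each level contributes $O(L^{4}F)$.
\end{proof}

It follows that in a good trial the iteration
\begin{equation}
\vu\gets\vu+\cB_{0}(\vg-\cM_{0}\vu)\label{eq:richardson}
\end{equation}
contracts the $\cM_{0}$-norm of $\vu-\cM_{0}^{-1}\vg$ by the factor $1-1/(2L)$.

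\subsection{Recovering the Coefficients}

We return from $\Hs$ to $\R^{n}$ through the identity
\begin{equation}
\mN^{-1}\vr=\lambda^{-1}\big(\vr-\mA^{*}\cM_{0}^{-1}\mA\vr\big).\label{eq:woodbury}
\end{equation}
Used on its own, this formula amplifies errors by a factor that grows with $\sigma_{1}(\mA)/\sqrt{\lambda}$. To prevent this we solve exactly on the range of the smallest sketch $\mS=\mS_{R}$, both before and after using it. Let
\[
\mG=\mS(\mS^{\T}\mN\mS)^{+}\mS^{\T},\qquad\Pi=\mI_{n}-\mG\mN.
\]
Then $\Pi$ is the projection onto the orthogonal complement of the range of $\mS$, in the inner product defined by $\mN$. Since $\mS^{\T}\mN\mS=\mA_{R}^{*}\mA_{R}+\lambda\mS^{\T}\mS$ is already known, applying $\mG$ takes no FUNOPs.

\begin{lem}
\label{lem:deflate}Let $\Gamma=28n^{2}$. In a good trial, every $\vy\in\R^{n}$ satisfies
\[
\|\Pi\vy\|_{\mN}^{2}\le\Gamma\lambda\|\vy\|_{2}^{2},\qquad\|\mN\Pi\vy\|_{2}^{2}\le\Gamma\lambda\|\Pi\vy\|_{\mN}^{2}.
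\]
\end{lem}

\begin{proof}
By Eq.~(\ref{eq:good}), $\cC\preceq2(\mA_{R}\mA_{R}^{*}+\mu_{R})$. Hence
\[
\min_{\vz}\left(\|\mA\vy-\mA_{R}\vz\|_{\Hs}^{2}+\mu_{R}\|\vz\|_{2}^{2}\right)=\mu_{R}\big\|(\mA_{R}\mA_{R}^{*}+\mu_{R})^{-1/2}\mA\vy\big\|_{\Hs}^{2}\le2\mu_{R}\|\vy\|_{2}^{2}.
\]
Let $\vz$ be the minimizer. Then $\|\vz\|_{2}^{2}\le2\|\vy\|_{2}^{2}$. Since $\mu_{R}\le n^{2}\lambda$, also $\|\mA(\vy-\mS\vz)\|_{\Hs}^{2}\le2n^{2}\lambda\|\vy\|_{2}^{2}$. Next, $m_{R}/\zeta\le2+4\sqrt{F}\le6n$, so $\|\mS\|^{2}\le nm_{R}/\zeta\le6n^{2}$. This gives $\|\vy-\mS\vz\|_{2}^{2}\le26n^{2}\|\vy\|_{2}^{2}$. The first claim follows, because $\|\Pi\vy\|_{\mN}\le\|\vy-\mS\vz\|_{\mN}$.

For the second claim put $\vr=\mN\Pi\vy$. Then
\[
\|\vr\|_{2}^{2}=\vr^{\T}\mN\Pi\vy=(\Pi\vr)^{\T}\mN\Pi\vy\le\sqrt{\Gamma\lambda}\,\|\vr\|_{2}\,\|\Pi\vy\|_{\mN}.\qedhere
\]
\end{proof}

The complete method is Algorithm~\ref{alg:main}. Each trial ends with a test that certifies the answer, which is why $\Phi_{\lambda}(\mA)$ need not be known.

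\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $\mA$ with $n\ge4$ columns, $\lambda>0$, $0<\epsilon\le1/2$, and either $\vc$ or $\vb$
\STATE if $\vb$ is given, set $\vc\gets\mA^{*}\vb$
\STATE $\eta\gets\epsilon\,\Gamma^{-3/2}/2$
\FOR{$F=n,2n,4n,\dots$ as long as $F\le n^{2}$}
\STATE draw new matrices $\mS_{1},\dots,\mS_{R}$, and form $\mA_{1},\dots,\mA_{R}$ and $\mA_{R}^{*}\mA_{R}$
\STATE $\vx_{1}\gets\mG\vc$,\quad$\vr_{1}\gets\vc-\mN\vx_{1}$
\STATE from $\vu=0$, take $\lceil2L\log(1/\eta)\rceil$ steps of Eq.~(\ref{eq:richardson}) with $\vg=\mA\vr_{1}$
\STATE $\vx_{2}\gets\vx_{1}+(\vr_{1}-\mA^{*}\vu)/\lambda$
\STATE $\vx_{3}\gets\vx_{2}+\mG(\vc-\mN\vx_{2})$,\quad$\vr_{3}\gets\vc-\mN\vx_{3}$
\IF{$\|\vr_{3}\|_{2}^{2}/\lambda\le\epsilon^{2}\,\vx_{3}^{\T}(\vc+\vr_{3})$}
\RETURN $\vx_{3}$
\ENDIF
\ENDFOR
\STATE form $\mK$ and return $\mN^{-1}\vc$
\end{algorithmic}
\caption{\label{alg:main}Multilevel sketching for SILR.}
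\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In every trial,
\[
\|\vx^{\star}-\vx_{3}\|_{\mN}^{2}\le\|\vr_{3}\|_{2}^{2}/\lambda,\qquad\vx_{3}^{\T}(\vc+\vr_{3})=\|\vx^{\star}\|_{\mN}^{2}-\|\vx^{\star}-\vx_{3}\|_{\mN}^{2}.
\]
So a vector that passes the test is an $\epsilon$-solution.

We next show that a good trial passes the test. We have $\vr_{1}=\mN\Pi\vx^{\star}$, so Lemma~\ref{lem:deflate} gives $\|\vr_{1}\|_{2}^{2}\le\Gamma\lambda\|\vx^{\star}\|_{\mN}^{2}$. Let $\vu^{\star}=\cM_{0}^{-1}\mA\vr_{1}$. Since $\cC\preceq\cM_{0}$, we have $\|\vu^{\star}\|_{\cM_{0}}\le\|\vr_{1}\|_{2}$. By Lemma~\ref{lem:precond} and Eq.~(\ref{eq:woodbury}),
\[
\lambda\|\vx^{\star}-\vx_{2}\|_{2}=\|\mA^{*}(\vu-\vu^{\star})\|_{2}\le\|\vu-\vu^{\star}\|_{\cM_{0}}\le\eta\|\vr_{1}\|_{2}.
\]
Now $\vx^{\star}-\vx_{3}=\Pi(\vx^{\star}-\vx_{2})$. The two parts of Lemma~\ref{lem:deflate} give
\[
\|\vx^{\star}-\vx_{3}\|_{\mN}^{2}\le\Gamma^{2}\eta^{2}\|\vx^{\star}\|_{\mN}^{2},\qquad\|\vr_{3}\|_{2}^{2}/\lambda\le\Gamma^{3}\eta^{2}\|\vx^{\star}\|_{\mN}^{2}=\frac{\epsilon^{2}}{4}\|\vx^{\star}\|_{\mN}^{2}.
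\]
The right side of the test is thus at least $\frac{3}{4}\epsilon^{2}\|\vx^{\star}\|_{\mN}^{2}$, and the test is passed.

\textbf{Complexity:} in a trial with budget $F$, the sketches cost $O(L^{6}F)$ expected FUNOPs. The Gram matrix of $\mA_{R}$ costs $O(m_{R}^{2})=O(L^{8}F)$. The iteration takes $O(L(L+\log(1/\epsilon)))$ steps of cost $O(L^{5}F)$ each. Everything else costs $O(n)$. The FLOPs are dominated by two factorizations of order $m_{R}$, and by $2^{R}$ solves of order $m_{R}$ per step. They total $O(F^{3/2}L^{O(1)}\log(1/\epsilon))$. The last budget exceeds $n^{2}/2$, so the final direct solve obeys the bounds for the last trial.

The costs of the trials with $F<2\Phi_{\lambda}(\mA)$ form a geometric sum, which is within the claimed bounds. Each later trial follows a trial that fails with probability at most $1/32$, while the cost bounds grow by at most $2^{3/2}$ from one trial to the next. The expected cost of the later trials is therefore within the claimed bounds as well.
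\end{proof}

\section{\label{sec:lower}Lower Bounds}

We first prove a lower bound for a finite problem in which arbitrary linear measurements of a matrix are allowed. We then convert that problem to SILR.

\subsection{Counting Unmeasured Dimensions}

Fix integers $m_{1},\dots,m_{k}\ge9$, unrelated to the sketch sizes above, and put
\[
n'=\sum_{l}m_{l},\qquad Q=\sum_{l}m_{l}^{2}.
\]
The symmetric block diagonal matrices $\mW=\bigoplus_{l}\mW_{l}$ with these block sizes form a space of dimension $D=\sum_{l}m_{l}(m_{l}+1)/2\ge Q/2$. Let $\cW$ be the convex set of those with $0\preceq\mW\preceq\mI$. A \emph{measurement} of $\mW$ returns $\langle\mZ,\mW\rangle$ for a chosen matrix $\mZ$.

Our hard instance is a random $\mW\in\cW$ with density proportional to
\begin{equation}
p(\mW)=\det(\mW)^{2}\det(\mI-\mW)^{2}.\label{eq:prior}
\end{equation}
Its blocks are independent, and $\mI-\mW$ has the same distribution as $\mW$. The following estimates are proved in Appendix~\ref{sec:moments}.

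\begin{lem}
\label{lem:moments}A block $\mW_{l}$ of size $m\ge9$ satisfies, for every $\tau>0$,
\[
\E\Tr\mW_{l}^{-1}\le\frac{m^{2}}{2},\qquad\E\big(\Tr\mW_{l}^{-1}\big)^{2}\le\frac{m^{4}}{2},\qquad\E\Tr(\mW_{l}+\tau)^{-1}\le m\sqrt{2/\tau}.
\]
\end{lem}

\begin{lem}
\label{lem:identity}Let $\mW$ have the density in Eq.~(\ref{eq:prior}). Suppose that a deterministic procedure makes at most $q<D$ adaptive measurements. Then there is a random matrix $\hat{\mW}\in\cW$ that agrees with $\mW$ on all these measurements and satisfies
\[
2\,\E\big\langle \mW^{-1}-(\mI-\mW)^{-1},\;\hat{\mW}-\mW\big\rangle =D-q.
\]
\end{lem}

\begin{proof}
Project the measurement matrices onto the block diagonal symmetric space, orthonormalize them as they arrive, and drop the redundant ones. Then add further measurements until there are exactly $q$. The new answers determine the old ones.

Given the first $j$ answers, $\mW$ has density proportional to $p$ on the affine subspace of matrices with those answers. This follows by induction from Fubini's theorem, because the next measurement is a fixed linear functional once the earlier answers are fixed.

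Condition on all $q$ answers, and let $\hat{\mW}$ be the conditional mean of $\mW$. It lies in $\cW$ and in the final affine subspace, which has dimension $D-q$. Extended by zero outside $\cW$, the function $p$ is Lipschitz and compactly supported. So the divergence of the vector field $(\mW-\hat{\mW})p(\mW)$ integrates to zero over that subspace. This says that, in conditional expectation,
\[
D-q+\E\big\langle \nabla\log p(\mW),\,\mW-\hat{\mW}\big\rangle =0.
\]
Finally, $\nabla\log p(\mW)=2\mW^{-1}-2(\mI-\mW)^{-1}$. Lemma~\ref{lem:moments} allows us to average over the answers.
\end{proof}

The lemma says that after few measurements, $\hat{\mW}$ still differs substantially from $\mW$ on the eigenvectors with eigenvalues nearest $0$ and $1$. We now show that a constant number of approximate solves would reveal these eigenvectors in most blocks at once.

\subsection{A Lower Bound for Linear Measurements}

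For $\mW\in\cW$ define
\[
\mT(\mW)=\bigoplus_{l}\big(\mI+64m_{l}^{2}\mW_{l}\big).
\]

\begin{prop}
\label{prop:measure}Suppose that a randomized procedure, given any $\vc\in\R^{n'}$, makes at most $q$ adaptive measurements of any $\mW\in\cW$. Suppose that with probability at least $2/3$ it returns an $\vx$ with $\|\vx-\mT^{-1}\vc\|_{\mT}\le\frac{1}{2}\|\mT^{-1}\vc\|_{\mT}$, where $\mT=\mT(\mW)$. Then $q\ge2^{-44}Q-n'$.
\end{prop}

\begin{proof}
\emph{Step 1: improving the accuracy.} Start from $\vx=0$. Call the procedure on the residual $\vc-\mT\vx$, and let $\vy$ be its output. Measure the $n'$ entries of $\mW\vy$, and move $\vx$ along $\vy$ so as to minimize the error in the $\mT$-norm. The squared error never increases, and with probability at least $2/3$ it falls by a factor of $4$. So its expectation is at least halved. After $24$ rounds, which take at most $24(q+n')$ measurements,
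\begin{equation}
\E\|\vx-\mT^{-1}\vc\|_{\mT}^{2}\le2^{-24}\,\vc^{\T}\mT^{-1}\vc.\label{eq:refined}
\end{equation}
Moreover, the measurements made determine $\mW\vx$.

\emph{Step 2: random right-hand sides.} Draw $\mW$ from Eq.~(\ref{eq:prior}), and put
\[
\theta_{l}=2^{-6}m_{l}^{-2},\qquad\tau_{l}=2^{12}m_{l}^{-2},\qquad\mM_{l}=\mW_{l}+\theta_{l}.
\]
Block $l$ of $\mT$ is $\mM_{l}/\theta_{l}$. Let $\vg$ be an independent standard Gaussian vector, and run Step 1 with the blocks $\vc_{l}=\theta_{l}^{-1/2}\vg_{l}$. Set $\vz_{l}=\theta_{l}^{-1/2}\vx_{l}$ and $\vz_{l}^{\star}=\mM_{l}^{-1}\vg_{l}$. Then
\[
\|\vx-\mT^{-1}\vc\|_{\mT}^{2}=\sum_{l}\|\vz_{l}-\vz_{l}^{\star}\|_{\mM_{l}}^{2},\qquad\vc^{\T}\mT^{-1}\vc=\sum_{l}\vg_{l}^{\T}\mM_{l}^{-1}\vg_{l}.
\]
Since $\mM_{l}\succeq\theta_{l}=2^{-18}\tau_{l}$, Eq.~(\ref{eq:refined}) and Lemma~\ref{lem:moments} give
\begin{equation}
\sum_{l}\tau_{l}\,\E\|\vz_{l}-\vz_{l}^{\star}\|_{2}^{2}\le2^{18}\cdot2^{-24}\cdot\frac{Q}{2}=2^{-7}Q.\label{eq:zerror}
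\end{equation}
Do this independently $r=2^{36}$ times with the same $\mW$, obtaining vectors $\vz_{l,j}$ and $\vz_{l,j}^{\star}$ for $1\le j\le r$. Let $\mP_{l}$ be the orthogonal projection onto the complement of the span of $\vz_{l,1},\dots,\vz_{l,r}$.

\emph{Step 3: the solutions capture most of the inverse.} We claim that
\begin{equation}
\sum_{l}\E\Tr(\mP_{l}\mW_{l}^{-1})\le Q/16.\label{eq:captured}
\end{equation}
For $w>0$ and $\tau\ge\theta>0$ we have
\[
\frac{1}{w}-\frac{1}{w+\theta}\le\frac{\theta}{w^{2}},\qquad\frac{1}{w+\theta}-\frac{1}{w+\tau}\le\frac{\tau}{(w+\theta)^{2}}.
\]
Therefore
\begin{equation}
\Tr(\mP_{l}\mW_{l}^{-1})\le\theta_{l}\Tr\mW_{l}^{-2}+\Tr(\mW_{l}+\tau_{l})^{-1}+\tau_{l}\Tr(\mP_{l}\mM_{l}^{-2}).\label{eq:three}
\end{equation}
By Lemma~\ref{lem:moments}, the first two terms have expectations at most $2^{-7}m_{l}^{2}$ and $\sqrt{2}\cdot2^{-6}m_{l}^{2}$.

For the third term let $\mZ_{l}=r^{-1}\sum_{j}\vz_{l,j}^{\star}\vz_{l,j}^{\star\T}-\mM_{l}^{-2}$. Since $\mP_{l}\vz_{l,j}=0$,
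\[
\Tr(\mP_{l}\mM_{l}^{-2})\le\frac{1}{r}\sum_{j}\|\vz_{l,j}^{\star}-\vz_{l,j}\|_{2}^{2}+\|\mZ_{l}\|_{*}.
\]
Condition on $\mW$, and work in an eigenbasis of $\mM_{l}^{-1}$, with eigenvalues $\nu_{a}$. Entry $(a,b)$ of $\mZ_{l}$ has mean zero and variance at most $2\nu_{a}^{2}\nu_{b}^{2}/r$. The nuclear norm is at most the sum of the Euclidean norms of the rows. Hence
\[
\E\big[\|\mZ_{l}\|_{*}\,\big|\,\mW\big]\le\sqrt{2/r}\,\Big(\sum_{a}\nu_{a}\Big)\Big(\sum_{b}\nu_{b}^{2}\Big)^{1/2}\le\sqrt{2/r}\,\big(\Tr\mW_{l}^{-1}\big)^{2}.
\]
By Lemma~\ref{lem:moments}, $\tau_{l}\E\|\mZ_{l}\|_{*}\le2^{-6}m_{l}^{2}/\sqrt{2}$. Sum Eq.~(\ref{eq:three}) over $l$ and use Eq.~(\ref{eq:zerror}). The result is at most $(\frac{1}{2}+\sqrt{2}+\frac{1}{2}+\frac{1}{\sqrt{2}})2^{-6}Q\le Q/16$, which proves Eq.~(\ref{eq:captured}).

\emph{Step 4: counting.} Carry out Steps 1 and 2 for both $\mW$ and $\mI-\mW$. This takes at most $q_{\mathrm{tot}}=48r(q+n')$ measurements of $\mW$. We show that $q_{\mathrm{tot}}\ge Q/4$. Since $D\ge Q/2$, we may assume that $q_{\mathrm{tot}}<D$.

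Apply Lemma~\ref{lem:identity} for each value of the Gaussian vectors and the random seeds, and put $\Delta=\hat{\mW}-\mW$. Both matrices lie in $\cW$, so $\|\Delta\|\le1$. They agree on all measurements, so $\Delta_{l}\vz_{l,j}=0$ for all $l$ and $j$. By symmetry of $\Delta_{l}$ this means $\Delta_{l}=\mP_{l}\Delta_{l}\mP_{l}$. Thus
\[
\E\langle\mW^{-1},\Delta\rangle\le\sum_{l}\E\Tr(\mP_{l}\mW_{l}^{-1})\le Q/16.
\]
The solves for $\mI-\mW$ give $\E\langle(\mI-\mW)^{-1},-\Delta\rangle\le Q/16$ in the same way. Lemma~\ref{lem:identity} now yields $D-q_{\mathrm{tot}}\le Q/4$, and so $q_{\mathrm{tot}}\ge Q/4$. Finally, $q+n'\ge Q/(192r)\ge2^{-44}Q$.
\end{proof}

\subsection{Converting the Finite Problem to SILR}

We first fit the blocks under the given bounds on the singular values.

\begin{lem}
\label{lem:pack}Let $\lambda>0$ and $\sigma_{1}\ge\dots\ge\sigma_{n}\ge0$. There are $k\ge0$ and integers $m_{1},\dots,m_{k}\ge9$, with partial sums $n_{l}=m_{1}+\dots+m_{l}\le n$, such that
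\[
12\sqrt{\lambda}\,m_{l}\le\sigma_{n_{l}}\quad(1\le l\le k),\qquad\Phi_{\lambda}(\sigma)\le36Q+109n.
\]
\end{lem}

\begin{proof}
Let $\beta_{i}=\sigma_{i}/(12\sqrt{\lambda})$ and $n_{0}=0$. Let $m_{l}$ be the largest integer $m\ge1$ with $n_{l-1}+m\le n$ and $m\le\beta_{n_{l-1}+m}$, or $0$ if there is none. Let $k+1$ be the first index with $m_{k+1}\le8$. Since $\beta_{i}$ is nonincreasing, so is $m_{l}$. By maximality, $\beta_{i}<m_{l}+1$ for all $i>n_{l}$.

We sum $\min\{i,\beta_{i}\}$ in groups. The indices $i\le n_{1}$ contribute at most $m_{1}^{2}$, which is at most $Q$ if $k\ge1$ and at most $8m_{1}$ if $k=0$. For $1\le l\le k$, the indices $n_{l}<i\le n_{l+1}$ contribute at most $m_{l+1}(m_{l}+1)\le2m_{l}^{2}$. Each index $i>n_{k+1}$ contributes at most $9$. The total is at most $3Q+9n$. It remains to note that $\Phi_{\lambda}(\sigma)\le n+12\sum_{i}\min\{i,\beta_{i}\}$.
\end{proof}

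\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the blocks of Lemma~\ref{lem:pack}. If $k=0$, the first claim is trivial. Otherwise we turn the given algorithm into a procedure as in Proposition~\ref{prop:measure}.

Fix $\mW\in\cW$ and $\vc\in\R^{n'}$, and pad $\vc$ with zeros to length $n$. Define
\[
\mK=\lambda\big(2\mT(\mW)-\mI\big)\oplus0_{n-n'},\qquad\hat{\mK}=\begin{bmatrix}\mK & \vc\\ \vc^{\T} & \|\vc\|_{2}^{2}/\lambda\end{bmatrix}.
\]
The matrix $\hat{\mK}$ is positive semidefinite, because $\mK\succeq\lambda$ on the first $n'$ coordinates. The eigenvalues of block $l$ of $\mK$ are at most $\lambda(1+128m_{l}^{2})\le\sigma_{n_{l}}^{2}$. So at most $n_{l-1}$ eigenvalues of $\mK$ exceed $\sigma_{n_{l}}^{2}$, and at most $n'$ are nonzero. Hence the $i$-th eigenvalue of $\mK$ is at most $\sigma_{i}^{2}$ for every $i$. On the first $n'$ coordinates we have $\mK+\lambda=2\lambda\mT(\mW)$. A $1/2$-solution of Eq.~(\ref{eq:normal}), restricted to these coordinates and multiplied by $2\lambda$, is therefore an output of the kind required in Proposition~\ref{prop:measure}.

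We simulate the algorithm as follows. Represent each function by a pair $(\vv,\pi)$, standing for $[\mA\;\vb]\vv+\pi$, where $\vv\in\R^{n+1}$ and $\pi$ is a known piecewise polynomial. Answer an evaluation at $t$ by $\pi(t)$. Answer the inner product of $(\vv,\pi)$ and $(\vv',\pi')$ by $\vv^{\T}\hat{\mK}\vv'+(\pi,\pi')_{L_{2}}$. Stop if the algorithm tries to exceed either of its budgets. Since $\hat{\mK}$ is a known affine function of $\mW$, the simulation makes at most $q$ measurements.

We compare the simulation with a genuine input. Divide $[-1,1]$ into $J$ equal intervals, and choose one of them uniformly at random. Let $\Psi$ be the quasimatrix whose columns are the orthonormal Legendre polynomials of degrees $J+1,\dots,J+n+1$ on this interval, extended by zero. Put $[\mA\;\vb]=\Psi\hat{\mK}^{1/2}$. This input is admissible, $\mA^{*}\mA=\mK$, and $\mA^{*}\vb=\vc$. In the underdetermined version we supply $\vc$ in place of $\vb$.

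The simulated run does not depend on $J$ or on the chosen interval. It involves finitely many evaluation points, breakpoints and polynomial degrees. The genuine run with the same seed coincides with it if the chosen interval contains none of these points and all these degrees are at most $J$. For each seed, the probability of this tends to $1$ as $J\to\infty$. By dominated convergence, the simulation succeeds with probability at least $2/3$. Proposition~\ref{prop:measure} and Lemma~\ref{lem:pack} now give
\[
q\ge2^{-44}\,\frac{\Phi_{\lambda}(\sigma)-109n}{36}-n\ge2^{-50}\Phi_{\lambda}(\sigma)-2n.
\]

For the second claim we show that $\bar{q}\ge n/6$. Let $\vb$ be a fixed function of norm one. Let one uniformly random column of $\mA$ be $\pm\sigma_{1}\vb$, with a random sign, and let the other columns be zero. Fix the seed. On the input $\mA=0$, at most $2\bar{q}$ columns are used as operands. If the nonzero column is not among them, the output is the same for both signs, and it is a $1/2$-solution for at most one of them. The probability of success is thus at most $1/2+\bar{q}/n$, so $\bar{q}\ge n/6$. We conclude that $2^{-50}\Phi_{\lambda}(\sigma)\le q+2n\le13\bar{q}$.
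\end{proof}

\section{\label{sec:applications}Further Applications}

\subsection{SILR without Regularization}

\begin{cor}
\label{cor:zero}Let $\lambda=0$ and $0<\epsilon\le1/2$, and suppose that a bound $0<\gamma\le\sigma_{n}(\mA)$ is known. Then an $\epsilon$-solution can be found with $O(\Phi_{\gamma^{2}}(\mA)L^{8}\log(1/\epsilon))$ expected FUNOPs. If $\sigma_{1}\ge\dots\ge\sigma_{n}\ge\gamma$, then an algorithm as in Theorem~\ref{thm:lower} for the class $\gamma\le\sigma_{i}(\mA)\le\sigma_{i}$ needs at least $2^{-50}\Phi_{\gamma^{2}}(\sigma)-2n$ inner products.
\end{cor}

\begin{proof}
Let $\mN'=\mK+\gamma^{2}$. From $\vx=0$, repeatedly add to $\vx$ a $1/4$-solution of $\mN'\vy=\vc-\mK\vx$, computed by Algorithm~\ref{alg:main}. An exact solve would turn the error $\vv$ into $\gamma^{2}(\mN')^{-1}\vv$, whose $\mK$-norm is at most $\frac{1}{2}\|\vv\|_{\mK}$. The inexact solve adds at most $\frac{1}{4}\|(\mN')^{-1}\mK\vv\|_{\mN'}\le\frac{1}{4}\|\vv\|_{\mK}$. So $O(\log(1/\epsilon))$ rounds suffice.

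For the lower bound, repeat the proof of Theorem~\ref{thm:lower}. Use $\gamma^{2}$ in place of $\lambda$ in Lemma~\ref{lem:pack} and in the corner of $\hat{\mK}$, and take $\mK=\gamma^{2}(\mT(\mW)\oplus\mI_{n-n'})$.
\end{proof}

\subsection{Minimizing a Quadratic from Function Values}

\begin{cor}
\label{cor:dfo}Let $f(\vx)=\frac{1}{2}\vx^{\T}\mH\vx-\vc^{\T}\vx$, where $\mH\succeq\mu\mI_{n}$ and $\mu>0$ is known. Let $h_{1}\ge\dots\ge h_{n}\ge\mu$ be upper bounds on the ordered eigenvalues of $\mH$, and put
\[
\Lambda=\sum_{i=1}^{n}\min\big\{ i,\sqrt{h_{i}/\mu}\big\} .
\]
For $0<\epsilon\le1/2$, an $\vx$ with $f(\vx)-\min f\le\epsilon^{2}(f(0)-\min f)$ can be found from $O(\Lambda L^{8}\log(1/\epsilon))$ exact values of $f$ in expectation. For $\epsilon=1/2$ and success probability $2/3$, at least $2^{-50}\Lambda-2n$ values are needed in the worst case.
\end{cor}

\begin{proof}
We have $c_{i}=(f(-\ve_{i})-f(\ve_{i}))/2$ and $\vu^{\T}\mH\vv=f(\vu+\vv)-f(\vu)-f(\vv)$. Run Algorithm~\ref{alg:main} with $\mA=(\mH-\mu)^{1/2}$ and $\lambda=\mu$. Every function it creates is $\mA\vv$ for a known $\vv$, so an inner product takes three values of $f$. Also $\Phi_{\mu}(\mA)\le2\Lambda$.

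Conversely, when $\vc$ is known, a value of $f$ is one measurement of $\mH$. Apply Lemma~\ref{lem:pack} with $\sigma_{i}=\sqrt{h_{i}}$ and $\lambda=\mu$, and then Proposition~\ref{prop:measure} with $\mH=\mu(\mT(\mW)\oplus\mI_{n-n'})$.
\end{proof}

Yue, Yang, Fang and Lin \cite{YYFL} state an upper bound of order $\sum_{i}\sqrt{h_{i}/\mu}$, up to logarithms, for this problem. That bound lacks the cap $i$, so a single large eigenvalue makes it arbitrarily large. Their method also uses a new dense random direction at each step, which would cost $\Theta(n)$ FUNOPs per step in our model.

\section{Conclusions and Future Work}

We have shown that, up to logarithmic factors, $\sum_{i}\min\{i,1+\sigma_{i}/\sqrt{\lambda}\}$ is the worst-case number of FUNOPs for real overdetermined ridge regression under arbitrary bounds on the singular values. One algorithm attains this for all bounds at once. It uses only sums, scalar multiples and inner products of the input functions. In the worst case, point evaluations and piecewise polynomial sketching quasimatrices can improve on it by at most logarithmic factors.

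The results are theoretical. We have not optimized the constants or the powers of $\log n$, analyzed rounding errors, or run experiments. The lower bound does not grow with $\log(1/\epsilon)$, so the exact dependence on very small $\epsilon$ is not determined here. Two further questions seem natural. One is whether a deterministic algorithm can approach $\Phi_{\lambda}$. The other is what replaces $\Phi_{\lambda}$ when the singular values are bounded from both sides, so that gaps in the spectrum can be exploited.

\appendix

\section{\label{sec:moments}Inverse Moments of the Hard Instance}

Here we prove Lemma~\ref{lem:moments}. The method is integration by parts in the eigenvalues, which is standard in random matrix theory; see, for example, \cite{Joh}.

By Weyl's integration formula, the unordered eigenvalues $w_{1},\dots,w_{m}$ of a block have a density on $[0,1]^{m}$ proportional to
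\[
P(w)=\prod_{i<j}|w_{i}-w_{j}|\prod_{i}w_{i}^{2}(1-w_{i})^{2}.
\]
Put $g=\sum_{i}1/w_{i}$, and note that $\E g^{2}<\infty$. Let $\phi$ be smooth on $[0,1]$, and let $\psi$ be either $1$ or $g$. Each function $\phi(w_{i})\psi P$ is Lipschitz and vanishes when $w_{i}\in\{0,1\}$. So its derivative in $w_{i}$ integrates to zero. Summing over $i$ gives
\begin{equation}
\E\left[\psi\left(\sum_{i\le j}\phi[w_{i},w_{j}]+2\sum_{i}\frac{\phi(w_{i})(1-2w_{i})}{w_{i}(1-w_{i})}\right)+\sum_{i}\phi(w_{i})\frac{\partial\psi}{\partial w_{i}}\right]=0.\label{eq:loop}
\end{equation}
Here $\phi[a,b]$ is the divided difference, and $\phi[a,a]=\phi'(a)$. Write $d=m(m+1)/2+4m$, so that $d\le m^{2}$ for $m\ge9$.

First take $\phi(w)=1-w$. The inner bracket in Eq.~(\ref{eq:loop}) equals $2g-d$. With $\psi=1$ we get $\E g=d/2\le m^{2}/2$. With $\psi=g$ we get
\[
\E\big[g(2g-d)\big]=\E\sum_{i}\frac{1-w_{i}}{w_{i}^{2}}\le\E g^{2}.
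\]
Hence $\E g^{2}\le d\,\E g\le m^{4}/2$.

Next take $\psi=1$ and $\phi(w)=w(1-w)/(w+\tau)$, and put $h=\sum_{i}1/(w_{i}+\tau)$. We have
\[
\phi[a,b]=-1+\frac{\tau(1+\tau)}{(a+\tau)(b+\tau)},\qquad\frac{1-2w}{w+\tau}\ge-2.
\]
So the inner bracket in Eq.~(\ref{eq:loop}) is at least $\tau h^{2}/2-d$. It follows that $\E h^{2}\le2m^{2}/\tau$, and therefore $\E h\le m\sqrt{2/\tau}$. \qed

\end{document}
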